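\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{Sharp Drift Radii for Gradient Tracking\\ with Adaptively Stopped Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaDQN method of Wu and Wang ends the local loop of gradient tracking once a node has drifted by $r$ times the initial norm of its tracker. Its analysis requires $r<1/(2L)$, where $L$ is the smoothness constant, and shows no saving in communication. We determine how large $r$ can be and what the safeguard then gains. The answer depends on a mean heterogeneity constant $\beta\ll L$, which allows a minority of the local objectives to be arbitrary smooth nonconvex functions. When the global objective is $\mu$-strongly convex, every fixed number of local gradient steps needs $\Omega(L/(\mu\log(L/\beta)))$ iterations per digit of accuracy in the worst case. For the safeguard, the largest radius that is safe for all local-update budgets is $\Theta(1/\sqrt{L\beta})$, and it gives $\Theta(\sqrt{L\beta}/\mu)$ iterations. We then replace the initial tracker norm by its running minimum. This raises the safe radius to order $1/\beta$ and gives $\Theta(\beta/\mu)$ iterations, which is optimal among deterministic, memoryless, scale-invariant stopping rules. The upper bounds extend to nonconvex global objectives and to event-triggered gossip on any connected network.
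\end{abstract}

\section{Introduction}
Consider $n$ nodes that exchange vectors with their neighbors in order to solve
\begin{equation}\label{prob}
\min_{z\in\R^p}\;F(z):=\avg f_i(z),
\end{equation}
where the smooth, possibly nonconvex function $f_i$ is known only to node $i$. Gradient tracking \cite{xu,next} gives each node an estimate of $\nabla F$. To save communication, a node may take several corrected local steps between two exchanges \cite{scaffold,lugt}. Two situations show the promise and the risk of doing so.

\noindent\textbf{Scenario 1 (Similar nodes):} All $f_i$ are convex and have nearly the same curvature. A long local run then imitates centralized gradient descent, and few exchanges are needed.

\noindent\textbf{Scenario 2 (A few atypical nodes):} Most nodes are as above, but one has strong negative curvature. Its local iterates move away exponentially fast and spoil the average.

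Scenario 1 is well understood. Methods with proximal subproblems \cite{dane,sonata,fedred} and with plain corrected steps \cite{scaffold,wls,luo,tov} have round complexities governed by Hessian dissimilarity. The root-mean-square dissimilarity suffices if every $f_i$ is convex \cite{fedred,tov}. For nonconvex $f_i$, the bounds involve the worst node, or a selected node that alone performs local work \cite{patel,fedred,tov}. Accelerated variants \cite{sliding,sdane} take the square root of the resulting condition numbers. Table~\ref{tab} lists the unaccelerated bounds.

Wu and Wang \cite{ada} take a different route. Their method, AdaDQN, fixes a budget $K_g$ of local steps but ends the loop early when
\begin{equation}\label{introrule}
\|\text{current local iterate}-\text{first local iterate}\|\ \ge\ r\,\|\text{tracker at the start of the loop}\|.
\end{equation}
We call \eqref{introrule} the \emph{anchored safeguard} and $r$ its \emph{radius}. They prove convergence with parameters independent of $K_g$. Related clipping devices have been used to handle local smoothness \cite{mei} and unknown parameters \cite{nbclt}. The analysis in \cite{ada} needs $r<1/(2L)$, so a whole loop moves a node no farther than a few gradient steps would. This leaves a question that, to our knowledge, has not been studied: \emph{how large can the radius be, and does the safeguard ever save communication over a well-chosen fixed number of steps?}

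\begin{table}[t]
\centering\small
\caption{Coefficient $B$ in iteration bounds of the form $B/\delta$ or $(B/\mu)\log(1/\delta)$, given enough local steps and sufficiently accurate averaging}\label{tab}
\begin{tabular}{lll}
\hline
\textbf{Method}&\textbf{Local objectives}&$B$\\\hline
DANE+, FedRed \cite{fedred}; SCAFFOLD \cite{tov}&convex&$\beta_{\rm rms}$\\
SCAFFOLD \cite{luo}&nonconvex&$\sqrt{L\beta_{\rm rms}}+\max_i\rho_i$\\
Local gradient tracking \cite{wls}&nonconvex&$\max_i\beta_i+\rho_F$\\
Selected node $j$ \cite{patel,fedred,tov}&nonconvex&$\max_i\beta_i$, at best $\beta_j$\\
AdaDQN, as analyzed in \cite{ada}&nonconvex&at least $L$\\\hline
Any fixed number of steps (Proposition~\ref{p:fixed})&nonconvex&$\Omega(L/\log(L/\beta))$\\
Anchored safeguard (Corollary~\ref{c:anch})&nonconvex&$\Theta(\sqrt{L\beta})$\\
Running safeguard (Corollary~\ref{c:run})&nonconvex&$\Theta(\beta)$\\\hline
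\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize Here $\beta_i$ is the Lipschitz constant of $\nabla(f_i-F)$, and $\rho_i,\rho_F$ are the weak convexity constants of $f_i,F$. The constants $\beta$ and $\beta_{\rm rms}$ are defined in Section~\ref{s:set}. The last three rows refer to gradient steps. Our lower bounds concern the strongly convex case, and our $B/\delta$ bounds use the residual \eqref{res}.}
\end{table}

We answer both parts in terms of a mean heterogeneity constant $\beta$.
\begin{itemize}
\item[1.] AdaDQN, including its quasi-Newton steps, consensus test and event-triggered gossip, converges for every budget with a radius of order $1/\sqrt{L\beta}$. A two-node convex example shows that this order is sharp.
\item[2.] With gradient steps, this radius saves a factor of order $\sqrt{L/\beta}$ in iterations, whereas no fixed number of steps saves more than $\log(L/\beta)$. The safeguard is thus polynomially better than every fixed schedule in the worst case.
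\item[3.] Replacing the initial tracker norm in \eqref{introrule} by its running minimum saves the full factor $L/\beta$. No deterministic, memoryless, scale-invariant stopping rule does better. The total number of gradient evaluations stays of the same order as for gradient descent.
\end{itemize}

Section~\ref{s:set} states the assumptions. Section~\ref{s:anch} treats the anchored safeguard and fixed schedules, and Section~\ref{s:run} treats the running safeguard. Section~\ref{s:con} concludes. The paper is theoretical and reports no experiments.

\subsection{Notation}
Norms are Euclidean, a bar denotes an average over the nodes, and $e_i:=f_i-F$. A function $\phi$ is $\rho$-weakly convex, with $\rho\ge0$, if $\phi+\frac\rho2\|\cdot\|^2$ is convex. The letter $C$ denotes an absolute constant that may change between occurrences. The absolute constant $c_0>0$ is taken small enough for the proofs of Lemmas~\ref{l:basic}, \ref{l:anch} and \ref{l:run}, in which $C$ never depends on $c_0$. All other constants are chosen after $c_0$.

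\section{Problem setting}\label{s:set}
\begin{assum}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz, and $\underline F:=\inf F>-\infty$.
\end{assum}
\begin{assum}\label{a2}
The mixing matrix $W\in\R^{n\times n}$ is nonnegative, symmetric, doubly stochastic and supported on the network, and $\sigma:=\|W-\frac1n\mathbf 1\mathbf 1^{\sf T}\|<1$.
\end{assum}
\begin{assum}[Mean heterogeneity]\label{a3}
Each $f_i$ is $\rho_i$-weakly convex, and $\bar\rho\le\beta$. For all $z,z'\in\R^p$,
\[
\avg\|\nabla e_i(z)-\nabla e_i(z')\|\le(\beta-\bar\rho)\|z-z'\|.
\]
\end{assum}
Assumption~\ref{a3} always holds with $\beta=3L$, and it makes $F$ a $\beta$-weakly convex function. Let $\beta_{\rm rms}$ be the best constant in the last inequality when the mean is replaced by the root mean square. One may take $\beta=\beta_{\rm rms}+\bar\rho$, and also $\beta=2\max_i\beta_i+\rho_F$. Both choices can be far too large.

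\begin{remark}\label{r:ex}
Let $n\ge4$ and $f_i(s_1,s_2)=\frac{L}{2n}s_1^2+\frac L2s_2^2+\frac L2h_i(s_1)$. Here $h_1(s)=-s^2/2$, and $h_i'(s)=\min\{\max\{s-i,0\},1\}$ for $i\ge2$. Since $\avg|h_i''|\le2/n$ almost everywhere, Assumption~\ref{a3} holds with $\beta=3L/n$. Also, $F$ is strongly convex with $\mu=L/(2n)$. However, $\rho_1\ge L/4$ and $\beta_i\ge L/2$ for \emph{every} $i$. The earlier bounds in Table~\ref{tab} are therefore inapplicable or of order $n$ per digit, and acceleration would give order $\sqrt n$. For large $n$, Corollary~\ref{c:run} gives $O(1)$.
\end{remark}

Following \cite{dd}, we measure stationarity through the Moreau envelope. For $\lambda\beta<1$, let
\[
F_\lambda(x):=\min_z\Big\{F(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.
\]
The minimizer $u$ is unique, $\nabla F_\lambda(x)=\nabla F(u)=(x-u)/\lambda$, and $\underline F\le F_\lambda\le F$. A small $\|\nabla F_\lambda(x)\|$ thus certifies a nearby point with an equally small gradient. Linear rates will be stated under the Polyak--{\L}ojasiewicz (PL) inequality $\|\nabla F\|^2\ge2\mu(F-\underline F)$, which holds if $F$ is $\mu$-strongly convex.

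\section{The radius of the anchored safeguard}\label{s:anch}
\subsection{Surrogate formulation}
At iteration $t$, node $i$ holds an iterate $x_i^t$ and a tracker $v_i^t$. As observed in \cite{ada}, its local loop descends the surrogate
\[
\phi_i(z):=f_i(z)+\langle v_i^t-\nabla f_i(x_i^t),z\rangle .
\]
For local iterates $z_0=x_i^t,z_1,\ldots$, we write
\[
w_k:=\nabla\phi_i(z_k),\qquad d_k:=\max_{j\le k}\|z_j-z_0\|,\qquad m_k:=\min_{j\le k}\|w_j\|.
\]
In particular, $m_0=\|v_i^t\|$. The method is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Gradient tracking with a drift safeguard}\label{alg}
\begin{algorithmic}[1]
\Require $x_i^0$ and $v_i^0$ with $\sum_iv_i^0=\sum_i\nabla f_i(x_i^0)$, radius $r$, budgets $K_g,K_c\ge1$, parameter $\varepsilon\ge0$.
\For{$t=0,1,\ldots$, each node $i$ in parallel}
\State $z_0=x_i^t$.
\For{$k=0,1,\ldots$}
\State $z_{k+1}=z_k-P_kw_k$.
\If{$k=K_g-1$, or $\|P_kw_k\|<\varepsilon\|x_i^t-\sum_jW_{ij}x_j^t\|$, or $d_k\ge r\,m_0$}\label{line}
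\State Set $\ell_i=k+1$ and $y_i=z_{k+1}$, and leave the inner loop.
\EndIf
\EndFor
\State $x_i^{t+1}=\sum_j[W^{K_c}]_{ij}\,y_j+\omega_i^t$.
\State $v_i^{t+1}=\sum_j[W^{K_c}]_{ij}\big(v_j^t+\nabla f_j(x_j^{t+1})-\nabla f_j(x_j^t)\big)+L\tilde\omega_i^t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The three conditions in line~\ref{line} are the \emph{budget}, the \emph{consensus test} and the \emph{safeguard}. The symmetric matrices $P_k$ may depend on the node and the history, subject to
\[
(\chi L)^{-1}I\preceq P_k\preceq L^{-1}I\qquad\text{for some }\chi\ge1 .
\]
The gossip errors satisfy $\sum_i\omega_i^t=\sum_i\tilde\omega_i^t=0$ and $\|\omega_i^t\|,\|\tilde\omega_i^t\|\le\zeta_t$. Hence $\bar x^{t+1}=\bar y$ and $\bar v^t=\avg\nabla f_i(x_i^t)$.

\begin{remark}
AdaDQN \cite{ada}, with its absolute tolerance $\tilde\varepsilon$ set to zero, is the case $P_k=\alpha H_k$ and $r=\gamma\alpha$. Its memoryless BFGS matrices satisfy $\psi I\preceq H_k\preceq\Psi I$, so $\alpha=1/(L\Psi)$ gives $\chi=\Psi/\psi$. Its event-triggered errors are sums of terms $(W-I)W^kE$, where the blocks of $E$ are bounded by the thresholds $\eta^t\tau^s$. They fit our model with $\zeta_t=2\max\{1,1/L\}\,\eta^t\sum_{s<K_c}\tau^s$.
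\end{remark}

\subsection{Convergence analysis}\label{s:conv}
In this subsection and in Section~\ref{s:runconv}, Assumptions~\ref{a1}--\ref{a3} hold, $r\ge1/L$ and $\beta r\le c_0$. We set
\[
\Gamma:=rL,\qquad N:=\max\{1,\min\{K_g,\lfloor\Gamma/25\rfloor\}\},\qquad \lambda:=\frac N{2L},\qquad \M:=2\chi\Gamma(1+\varepsilon).
\]
Then
\begin{equation}\label{N}
N\le\min\{K_g,\Gamma\}\le50N,\qquad \frac1{2L}\le\lambda\le\frac r2 .
\end{equation}
The disagreement and the residual are
\begin{equation}\label{res}
\E_t:=\max_i\|x_i^t-\bar x^t\|+\frac1L\max_i\|v_i^t-\bar v^t\|,\qquad \mathcal R^t:=\|\nabla F_\lambda(\bar x^t)\|^2+L^2\E_t^2 .
\end{equation}

Within one iteration we drop $t$. We write $x=\bar x^t$, let $u$ be the minimizer defining $F_\lambda(x)$, and put
\[
D:=\|x-u\|,\qquad G:=D/\lambda=\|\nabla F(u)\|,\qquad g:=\|\nabla F(x)\|,\qquad R:=\max_i\|y_i-x\|.
\]
Thus $F_\lambda(x)=F(u)+GD/2$. The error-free surrogate is $\hat\phi_i(z):=f_i(z)-\langle\nabla e_i(x),z\rangle$. These functions average to $F$, and
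\[
\nabla\hat\phi_i(z)=\nabla F(z)+\nabla e_i(z)-\nabla e_i(x).
\]
We call an iteration \emph{well mixed} if $L\E\le c_0G/\M$.

\begin{lemma}\label{l:basic}
The following statements hold, also if $m_0$ is replaced by $m_k$ in line~\ref{line}.
\begin{itemize}
\item[(a)] $\phi_i(z_k)-\phi_i(z_{k+1})\ge\frac1{2\chi L}\|w_k\|^2\ge\frac1{2\chi}\|w_k\|\|z_{k+1}-z_k\|$, and $d_{\ell_i}\le7r\|v_i\|$.
\item[(b)] $\|v_i-\nabla F(x)\|\le L\E$, and $\phi_i=\hat\phi_i+\langle\xi_i,\cdot\rangle$ with $\|\xi_i\|\le2L\E$.
\item[(c)] $G/2\le g\le2\Gamma G$.
\item[(d)] In a well-mixed iteration, $L\E\le c_0G/(2\chi\Gamma)$ and $\E\le c_0D/(\chi\Gamma)$. The consensus test can then hold only if $\|w_k\|\le c_0G$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $P_k\preceq I/L$, smoothness gives a decrease of at least $\frac12\langle w_k,P_kw_k\rangle$, and $\|z_{k+1}-z_k\|\le\|w_k\|/L$. From $\|w_k\|\le\|v_i\|+Ld_k$ we get $d_{k+1}\le2d_k+\|v_i\|/L$. If $\ell_i\ge2$, then $d_{\ell_i-2}<r\|v_i\|$, so $d_{\ell_i}\le(4r+3/L)\|v_i\|$. The case $\ell_i=1$ is immediate.

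(b) Use $\bar v=\avg\nabla f_i(x_i)$ and $\xi_i=v_i-\nabla F(x)+\nabla f_i(x)-\nabla f_i(x_i)$.

(c) Weak convexity gives $\langle\nabla F(x),x-u\rangle\ge GD-\beta D^2$, so $g\ge(1-\beta\lambda)G$. Smoothness gives $g\le(1+L\lambda)G$.

(d) The first two bounds follow from the definition and $G\le2LD$. If the consensus test holds, then $\|w_k\|\le\chi L\|P_kw_k\|\le2\chi\varepsilon L\E\le c_0G$.
\end{proof}

The next lemma reduces both of our convergence theorems to well-mixed iterations. It uses logarithmically many gossip rounds per iteration, as is customary under similarity \cite{netdane,sonata}.

\begin{lemma}\label{l:net}
There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property, for either version of line~\ref{line}. Let $\Phi$ be $F$ or $F_\lambda$, and put $\Omega:=\Phi(x)-F(u)$. Suppose that
\begin{equation}\label{Kc}
\sqrt n\,\sigma^{K_c}\le c_1\M^{-5}
\end{equation}
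and that every well-mixed iteration satisfies
\begin{equation}\label{desc}
\Phi(\bar y)\le\Phi(x)-\frac{\Omega}{256\chi}.
\end{equation}
Set $A:=4C_1\M^6L$ and $\Delta:=F(\bar x^0)-\underline F+A\E_0^2+18A\sum_t\zeta_t^2$. Then
\begin{equation}\label{rate}
\min_{0\le t<T}\mathcal R^t\le\frac{C\chi\Delta}{\lambda T}.
\end{equation}
Under the PL inequality, $V_t:=\Phi(\bar x^t)-\underline F+A\E_t^2$ satisfies
\begin{equation}\label{lin}
V_{t+1}\le\Big(1-\frac{\mu\lambda}{512\chi(1+\mu\lambda)}\Big)V_t+18A\zeta_t^2,\qquad F(\bar x^t)-\underline F\le3\Gamma V_t .
\end{equation}
\end{lemma}
\begin{proof}
Let $S:=G+L\E$. Lemma~\ref{l:basic} gives $R\le7r(g+L\E)+\E\le14\Gamma^2S/L$. Moreover,
\begin{equation}\label{Om}
\lambda G^2/2\le\Omega\le GD+LD^2/2\le C\Gamma^2S^2/L .
\end{equation}
Smoothness gives $F(\bar y)\le F(x)+gR+LR^2/2$. Testing the envelope at $u$ gives $F_\lambda(\bar y)\le F_\lambda(x)+GR+R^2/(2\lambda)$. In both cases $\Phi(\bar y)\le\Phi(x)+C\Gamma^4S^2/L$. If the iteration is not well mixed, then $S\le C\M L\E$. Together with \eqref{desc} and \eqref{Om}, this shows that \emph{every} iteration satisfies
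\begin{equation}\label{all}
\Phi(\bar y)\le\Phi(x)-\frac\Omega{256\chi}+C_1\M^6L\E^2 .
\end{equation}

Each row of $W^{K_c}-\frac1n\mathbf 1\mathbf 1^{\sf T}$ has $\ell_1$ norm at most $\theta:=\sqrt n\sigma^{K_c}\le1$. Hence $\|x_i^{t+1}-\bar y\|\le\theta R+\zeta_t$. The vectors mixed in the tracker update have norm at most
\[
\|v_j\|+L(2R+\zeta_t+\E)\le C\Gamma^2S+L\zeta_t .
\]
Therefore $\E_{t+1}\le C\theta\Gamma^2S/L+3\zeta_t$. Since $G^2\le4L\Omega$,
\[
A\E_{t+1}^2\le CA\theta^2\Gamma^4(\Omega/L+\E_t^2)+18A\zeta_t^2\le\frac\Omega{512\chi}+\frac A4\E_t^2+18A\zeta_t^2 .
\]
The last step uses \eqref{Kc} with $c_1$ small, and $\chi\Gamma^4\le\M^4$. Adding \eqref{all} yields
\[
V_{t+1}\le V_t-\frac\Omega{512\chi}-\frac A2\E_t^2+18A\zeta_t^2 .
\]
Summing over $t$ and using $\Omega\ge\lambda G^2/2$ and $A\ge\lambda L^2$ proves \eqref{rate}.

Under the PL inequality,
\[
\Phi(x)-\underline F\le\Omega+G^2/(2\mu)\le(1+1/(\mu\lambda))\Omega,
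\]
which gives the contraction in \eqref{lin}. Finally, $F(x)\le F_\lambda(x)+(1+L\lambda)GD/2$ and $GD/2\le F_\lambda(x)-\underline F$. Thus $F(x)-\underline F\le(2+L\lambda)V_t\le3\Gamma V_t$.
\end{proof}

Condition \eqref{Kc} holds with $K_c=O(\log(n\M)/(1-\sigma))$. Starting from a common point, a preliminary gossip of the trackers of logarithmic length and suitably scaled thresholds give $\Delta\le2(F(\bar x^0)-\underline F)$.

We now verify \eqref{desc} for the anchored safeguard. The first step adapts an averaging argument from the analysis of DANE+ \cite{fedred,tov}. The uniform bound on the drift is what allows means in place of maxima.

\begin{lemma}\label{l:anch}
If $\chi L\beta r^2\le c_0$, then every well-mixed iteration of Algorithm~\ref{alg} satisfies \eqref{desc} with $\Phi=F$.
\end{lemma}
\begin{proof}
If $D=0$, all trackers vanish and no node moves. So let $D>0$, and write $\Delta_i:=\phi_i(x_i)-\phi_i(y_i)\ge0$.

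\textbf{Step 1: averaging retains half of the local decrease.} By weak convexity,
\[
\hat\phi_i(y_i)\ge\hat\phi_i(\bar y)+\langle\nabla F(\bar y)+\nabla e_i(\bar y)-\nabla e_i(x),\,y_i-\bar y\rangle-\frac{\rho_i}2\|y_i-\bar y\|^2 .
\]
We average over $i$. The terms with $\nabla F(\bar y)$ cancel, while $\|\bar y-x\|\le R$ and $\|y_i-\bar y\|\le2R$. Assumption~\ref{a3} then gives
\[
F(\bar y)\le\avg\hat\phi_i(y_i)+2\beta R^2 .
\]
Next, $\hat\phi_i(y_i)=\hat\phi_i(x_i)-\Delta_i-\langle\xi_i,y_i-x_i\rangle$. Because $\nabla\hat\phi_i(x)=\nabla F(x)$ for all $i$, we also have $\avg\hat\phi_i(x_i)\le F(x)+L\E^2/2$. Lemma~\ref{l:basic} gives $g/2\le\|v_i\|\le2g$, $\|y_i-x_i\|\le14rg$, $R\le15rg$ and $\Gamma\E\le c_0g/(\chi L)$. Hence
\[
F(\bar y)\le F(x)-\bar\Delta+450\beta r^2g^2+28\Gamma\E g+\frac L2\E^2\le F(x)-\bar\Delta+\frac{479c_0g^2}{\chi L}.
\]
The first local step alone gives $\Delta_i\ge g^2/(8\chi L)$. For small $c_0$, it follows that
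\begin{equation}\label{half}
F(\bar y)\le F(x)-\bar\Delta/2 .
\end{equation}

\textbf{Step 2: half of the nodes make a proximal amount of progress.} Here $\Omega=F(x)-F(u)\ge GD/2$, so $\beta D^2\le c_0\Omega$. We have
\[
\hat\phi_i(x)-\hat\phi_i(u)-\Omega=\int_0^1\langle\nabla e_i(x+s(u-x))-\nabla e_i(x),\,x-u\rangle\,ds .
\]
Thus the numbers $\rho_i+D^{-2}|\hat\phi_i(x)-\hat\phi_i(u)-\Omega|$ have mean at most $\beta$. At least half of them are at most $2\beta$, and we fix such a node. By Lemma~\ref{l:basic}(b)--(d),
\[
\phi_i(z_0)-\phi_i(u)\ge\Omega-2\beta D^2-g\E-\tfrac L2\E^2-2L\E(D+\E)\ge(1-Cc_0)\Omega\ge\tfrac34\Omega .
\]

We claim that $\Delta_i\ge\Omega/(64\chi)$. We may assume $\Delta_i\le\Omega/4$, so that $\phi_i(z_k)-\phi_i(u)\ge\Omega/2$ for all $k\le\ell_i$. If also $\|z_k-z_0\|<D/8$, then $\|z_k-u\|\le5D/4$. Weak convexity gives $\Omega/2\le\frac54D\|w_k\|+2\beta D^2$, and hence
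\[
\|w_k\|\ge\frac\Omega{4D}\ge\frac G8 .
\]
Suppose some $z_k$ with $k\le\ell_i$ has $\|z_k-z_0\|\ge D/8$. Summing Lemma~\ref{l:basic}(a) up to the first such index gives $\Delta_i\ge\frac1{2\chi}\cdot\frac\Omega{4D}\cdot\frac D8$, as claimed. Otherwise $d_{\ell_i-1}<\lambda G/8\le rm_0$, so the safeguard did not end the loop. By Lemma~\ref{l:basic}(d), neither did the consensus test. Then $\ell_i=K_g\ge N$, and
\[
\Delta_i\ge\frac N{2\chi L}\cdot\frac\Omega{4D}\cdot\frac G8=\frac\Omega{32\chi}.
\]
This proves the claim. Hence $\bar\Delta\ge\Omega/(128\chi)$, and \eqref{half} completes the proof.
\end{proof}

\begin{theorem}\label{t:anch}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{Kc} hold, and that
\[
\frac1L\le r\le\sqrt{\frac{c_0}{\chi L\beta}} .
\]
Then, for every $K_g\ge1$, Algorithm~\ref{alg} satisfies \eqref{rate} and, under the PL inequality, \eqref{lin} with $\Phi=F$. In these bounds $\lambda\ge\frac1{100}\min\{r,K_g/L\}$.
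\end{theorem}
\begin{proof}
We have $\beta r\le\chi L\beta r^2\le c_0$. Apply Lemmas~\ref{l:net} and \ref{l:anch}, and use \eqref{N}.
\end{proof}

\subsection{Worst-case tightness}\label{s:low}
Fix $\beta\le L/4$ and $0<\mu\le\beta/200$. Let $\mathcal P$ be the class of problems, of any size, that satisfy Assumptions~\ref{a1} and \ref{a3} and have a $\mu$-strongly convex $F$. As in the tightness result of \cite{ada}, we use exact averaging and gradient steps $P_k=\alpha I$, here with any $0<\alpha\le1/L$. The consensus test is then never met.

We start from $x_i^0=x^0$ and $v_i^0=\nabla F(x^0)$. This also covers the initialization $v_i^0=\nabla f_i(x^0)$, because subtracting $\langle\nabla e_i(x^0),\cdot\rangle$ from each $f_i$ changes neither $F$ nor Assumption~\ref{a3}. The \emph{flat problem} is the scalar problem with $f_i(z)=\mu z^2/2$ for all $i$.

\begin{proposition}[Fixed schedules]\label{p:fixed}
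Let every node take exactly $K_g$ steps. If $\alpha LK_g\ge2\log_2(7L/\beta)$, the method diverges geometrically on some problem in $\mathcal P$. Otherwise, on the flat problem,
\[
|x^{t+1}|\ge\Big(1-\frac{2\mu}L\log_2\frac{7L}\beta\Big)|x^t| .
\]
\end{proposition}
\begin{proof}
Take $n=\lceil8L/\beta\rceil\le9L/\beta$ and $f_i(z)=a_iz^2/2$, with $a_1=-L$, $a_2=L$ and $a_i=\beta$ for $i\ge3$. Then $\bar a\ge\beta/2$ and $\bar\rho+\avg|a_i-\bar a|\le5L/n\le\beta$, so the problem lies in $\mathcal P$.

Node $i$ moves by $-\pi_i\bar ax^t$, where $\pi_i=\alpha\sum_{k<K_g}(1-\alpha a_i)^k\ge0$. In the first case, $\pi_1\ge(2^{\alpha LK_g}-1)/L\ge48L/\beta^2$. Hence $\bar a\bar\pi\ge48/18>2$, and $x^{t+1}=(1-\bar a\bar\pi)x^t$ diverges. On the flat problem, the multiplier is $(1-\alpha\mu)^{K_g}\ge1-\alpha\mu K_g$.
\end{proof}

The next example explains the square root in Theorem~\ref{t:anch}. Two nodes descend to opposite sides of a bent valley. Their average lies on the valley wall, where the gradient is of order $\sqrt{L\beta}$ times the drift. That gradient inflates the next bound $rm_0$.

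\begin{proposition}[Anchored safeguard]\label{p:anch}
If $r\ge111/\sqrt{L\beta}$, there is a two-node problem in $\mathcal P$, with convex $f_1$ and $f_2$, on which Algorithm~\ref{alg} diverges geometrically for all sufficiently large $K_g$. Otherwise, for every $K_g$, the iterates on the flat problem satisfy
\[
|x^{t+1}|\ge\big(1-112\mu/\sqrt{L\beta}\big)|x^t| .
\]
\end{proposition}
\begin{proof}
On the flat problem each step has length at most $\alpha\mu|x^t|$. A node therefore moves by at most $(r+2\alpha)\mu|x^t|$. Since $2\alpha\le1/\sqrt{L\beta}$, the second statement follows.

For the first, let $\nu:=\sqrt{8\beta/(3L)}<1$ and
\[
J(s_1,s_2):=\frac L8\Big[s_2^2+(\nu s_1-s_2)_+^2+(-\nu s_1-s_2)_+^2\Big],\qquad f_1:=J,\qquad f_2:=J+\beta s_1^2 .
\]
Both functions are convex. Their Hessians are at most $\operatorname{diag}(10\beta/3,\,3L/4)\preceq LI$ wherever they exist. We have $e_2=-e_1=\beta s_1^2/2$, and $F=J+\beta s_1^2/2$ is $\beta$-strongly convex. So the problem lies in $\mathcal P$.

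Consider the cone
\[
\mathcal C:=\{s_1\ne0,\ 0.6\,\nu|s_1|\le s_2\le0.75\,\nu|s_1|\}.
\]
The iteration is positively homogeneous and commutes with $s_1\mapsto-s_1$. It suffices to study a point $x\in\mathcal C$ with $s_1=1$. The surrogates there are $\phi_1=J+\beta s_1$ and $\phi_2=J+\beta s_1^2-\beta s_1$. For fixed $s_1$, the function $J$ has the unique minimizer $s_2=\nu|s_1|/2$, with value $\beta s_1^2/6$. Thus $\phi_1$ and $\phi_2$ have the unique minimizers
\[
z_1^*=\big(-3,\ \tfrac32\nu\big),\qquad z_2^*=\big(\tfrac37,\ \tfrac3{14}\nu\big).
\]

Gradient descent on a smooth convex function does not increase the distance to a minimizer. Hence $d_k\le2\|x-z_i^*\|\le2\sqrt{17}<9$ for all $k$. On the other hand,
\[
\|\nabla F(x)\|\ge\partial_2F(x)=\tfrac L4(2s_2-\nu)\ge0.2\sqrt{L\beta/6},
\]
so $rm_0>9$. The safeguard is never met, and both nodes take $K_g$ steps.

We have $\phi_i(z_{K_g})-\min\phi_i\le17/(2\alpha K_g)$, and the sublevel sets of $\phi_i$ shrink to $z_i^*$. As $K_g\to\infty$, the new iterate therefore tends to
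\[
\tfrac12(z_1^*+z_2^*)=\big(-\tfrac97,\ \tfrac67\nu\big),
\]
uniformly in $x$. This point has $s_2=\frac23\nu|s_1|$, so it is interior to $\mathcal C$. For large $K_g$, the iteration thus maps $\mathcal C$ into itself and multiplies $|s_1|$ by at least $1.2$.
\end{proof}

\begin{corollary}[Complexity of the anchored safeguard]\label{c:anch}
Let $\beta\le c_0L$, and use gradient steps and exact averaging on $\mathcal P$. The largest radius that guarantees convergence for all budgets is $\Theta(1/\sqrt{L\beta})$. The best worst-case number of iterations per digit attainable with such radii is $\Theta(\sqrt{L\beta}/\mu)$. Every fixed schedule needs $\Omega(L/(\mu\log(L/\beta)))$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{t:anch} with $\alpha=1/L$, $r=\sqrt{c_0/(L\beta)}$ and $K_g\ge\Gamma$. The lower bounds are Propositions~\ref{p:fixed} and \ref{p:anch}.
\end{proof}

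\section{A running safeguard with the optimal radius}\label{s:run}
\subsection{Algorithm development}
In Proposition~\ref{p:anch}, the initial gradient is large for a reason that the first few local steps remove. One could compare the drift with the current norm $\|w_k\|$ instead, as in relative event-triggering rules \cite{tab}. That fails at the concave node of Proposition~\ref{p:fixed}. There $\|w_k\|=m_0+Ld_k$, so the test is never met when $r\ge1/L$.

The running minimum avoids both failures. We take $P_k=I/L$, so that $\chi=1$, and replace the last condition in line~\ref{line} by the \emph{running safeguard}
\begin{equation}\label{run}
d_k\ge r\,m_k .
\end{equation}
This requires no additional gradient or message. No node needs to know whether it is atypical.

\subsection{Convergence analysis}\label{s:runconv}
We write $\alpha=1/L$ and keep the notation of Section~\ref{s:conv}. For $k>\ell_i$, the symbol $z_k$ denotes the continuation of gradient descent on $\phi_i$. First, the loop ends by itself, whatever the budget.

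\begin{lemma}\label{l:len}
Under \eqref{run}, $\ell_i\le2+\Gamma(2+16\rho_ir)$.
\end{lemma}
\begin{proof}
Let $k=\ell_i-2\ge1$ and $\tau=\alpha k$. Since $d_k<rm_k$, inequality \eqref{A3} gives $\tau^2<4r^2(1+4\rho_i\tau)$. Hence $\tau<2r+16\rho_ir^2$.
\end{proof}

The next lemma is the main step. We compare the nodes with centralized gradient descent. Typical nodes stay close to it, and each atypical node deviates by an amount \emph{linear} in its own heterogeneity. The remaining error may increase $F$, so we use the envelope as the potential.

\begin{lemma}\label{l:run}
Under \eqref{run}, every well-mixed iteration satisfies $F_\lambda(\bar y)\le F_\lambda(x)-GD/24$.
\end{lemma}
\begin{proof}
As before, assume $D>0$. Let $K:=\min\{K_g,\lfloor5\Gamma\rfloor\}$, so that $N\le K\le250N$ and $\alpha K\le5r$.

\textbf{Step 1: the centralized path.} Let $p_0=x$ and $p_{k+1}=p_k-\alpha\nabla F(p_k)$. Since $\alpha N=2\lambda$, inequality \eqref{A1} gives
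\[
\|p_k-u\|\le e^{5c_0}(1+2k/N)D\qquad(k\le K).
\]
Thus $\|p_k-u\|\le4D$ and $\|p_k-x\|\le5D$ for $k\le N$, and $\|p_k-x\|\le CD$ for $k\le K$. By \eqref{A2} and the monotonicity of $F(p_k)$,
\begin{equation}\label{cent}
F(p_k)\le F(u)+GD/4+8\beta D^2\qquad(k\ge N).
\end{equation}
Define
\[
b_i:=\rho_i+\frac1D\|\nabla e_i(u)-\nabla e_i(x)\|+\frac1{KD}\sum_{k<K}\|\nabla e_i(p_k)-\nabla e_i(x)\| .
\]
The points $u$ and $p_k$ do not depend on $i$, so Assumption~\ref{a3} gives $\bar b\le C\beta$. Call node $i$ \emph{typical} if $b_ir\le1/500$. We will attach to each node a point $q_i\in\{p_N,\ldots,p_K\}$.

\textbf{Step 2: typical nodes.} Lemma~\ref{l:len} gives $\ell_i\le K$. The map $I-\alpha\nabla\phi_i$ is $(1+\alpha\rho_i)$-Lipschitz by Lemma~\ref{l:app}, and
\[
\nabla\phi_i(p_k)-\nabla F(p_k)=\nabla e_i(p_k)-\nabla e_i(x)+\xi_i .
\]
Hence, for $k\le K$,
\begin{equation}\label{close}
\|z_k-p_k\|\le e^{\alpha\rho_iK}\big(\E+\alpha Kb_iD+2K\E\big)\le e^{0.01}\Big(\frac D{100}+15\Gamma\E\Big)\le\frac D{50}.
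\end{equation}
If $\ell_i\ge N$, we take $q_i=p_{\ell_i}$.

If $\ell_i<N$, we take $q_i=p_N$. In this case $N\ge2$, so $r\ge50\lambda$, and the budget did not end the loop. By \eqref{close}, $d_{\ell_i-1}\le6D$. If the safeguard ended the loop, then $m_{\ell_i-1}\le6D/r\le0.12G$. If the consensus test did, the same bound follows from Lemma~\ref{l:basic}(d). By \eqref{A1}, we get $\|w_k\|\le0.12\,e^{0.01}G\le G/8$ for $\ell_i\le k<N$. Thus $\|z_N-y_i\|\le\alpha NG/8=D/4$.

In both cases,
\begin{equation}\label{typ}
\|y_i-q_i\|\le D/4+D/50\le D/3 .
\end{equation}

\textbf{Step 3: atypical nodes.} Let $b_ir>1/500$, and take $q_i=p_N$. Put $k:=\min\{\ell_i,\lfloor L/b_i\rfloor\}$. Then $\alpha kb_i\le1$ and $k\le\min\{K_g,500\Gamma\}\le CN$. Since $\|z_0-u\|\le2D$ and $\|\nabla\phi_i(u)\|\le2G+b_iD$, inequality \eqref{A1} gives $d_k\le CD$. If $k=\ell_i$, this bounds the whole drift.

Suppose that $k<\ell_i$, so that $k=\lfloor L/b_i\rfloor$. We show that
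\begin{equation}\label{mk}
m_k\le Cb_iD .
\end{equation}
If $k\ge1$, then $\alpha k\ge1/(2b_i)$, and \eqref{A3} gives $m_k\le4\sqrt5\,b_id_k$. If $k=0$, then $b_i>L$ and $m_0\le\|\nabla\phi_i(u)\|+2LD\le7b_iD$, because $G\le2LD$.

From index $k$ on, the safeguard takes over. For $j=\max\{k,\ell_i-2\}$ it gives $d_j\le\max\{d_k,rm_k\}$. For every $j\ge k$, smoothness gives $\|w_j\|\le m_k+2Ld_j$, and so $d_{j+1}\le3d_j+m_k/L$. At most two steps remain, so
\[
d_{\ell_i}\le9\max\{d_k,rm_k\}+4m_k/L .
\]
Using \eqref{mk} and $b_ir>1/500$, we obtain in both cases
\begin{equation}\label{atyp}
\|y_i-q_i\|\le d_{\ell_i}+\E+5D\le Cb_irD .
\end{equation}

\textbf{Step 4: averaging.} By \eqref{typ}, \eqref{atyp} and $\bar b\le C\beta$,
\[
\|\bar y-\bar q\|\le D/3+C\beta rD\le D/2 .
\]
By the weak convexity of $F$, inequality \eqref{cent} and $\|q_i-x\|\le CD$,
\[
F(\bar q)\le F(u)+GD/4+C\beta D^2\le F(u)+GD/3 .
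\]
Testing the envelope at $\bar q$ yields
\[
F_\lambda(\bar y)\le F(\bar q)+\frac{\|\bar y-\bar q\|^2}{2\lambda}\le F(u)+\frac{GD}3+\frac{GD}8=F_\lambda(x)-\frac{GD}{24}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:run}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{Kc} hold, and that
\[
\frac1L\le r\le\frac{c_0}\beta .
\]
Then, for every $K_g\ge1$, Algorithm~\ref{alg} with $P_k=I/L$ and the running safeguard satisfies \eqref{rate} and, under the PL inequality, \eqref{lin} with $\Phi=F_\lambda$. In these bounds $\chi=1$ and $\lambda\ge\frac1{100}\min\{r,K_g/L\}$. Each iteration uses at most $500n\lambda L$ local gradients in total.
\end{theorem}
\begin{proof}
For $\Phi=F_\lambda$ we have $\Omega=GD/2$. So Lemma~\ref{l:run} implies \eqref{desc}, and Lemma~\ref{l:net} applies. Node $i$ evaluates $\ell_i$ gradients per iteration. Lemma~\ref{l:len} and \eqref{N} give $\avg\ell_i\le\min\{K_g,5\Gamma\}\le250N$.
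\end{proof}

To state optimality, consider a rule that chooses the number of gradient steps as a function of the centered surrogate $\varphi(s):=\phi_i(x_i+s)-\phi_i(x_i)$. The function is the same for all nodes and iterations, and it may depend on $L,\beta,\mu$. We call the rule \emph{memoryless and scale invariant} if its choice is unchanged under $\varphi\mapsto\kappa^{-2}\varphi(\kappa\,\cdot)$ for $\kappa\ne0$. Fixed schedules and both safeguards are examples. The following argument is a variant of the two-node example in \cite{ada}.

\begin{proposition}\label{p:opt}
In the setting of Section~\ref{s:low}, suppose that a memoryless, scale-invariant rule converges on all of $\mathcal P$. Then $|x^{t+1}|\ge(1-4\mu/\beta)|x^t|$ on the flat problem.
\end{proposition}
\begin{proof}
On $\varphi(s)=vs+as^2/2$ with $0<a\le L$, the displacement is $-\pi(a)v$, where $\pi(a)\ge0$ does not depend on $v$. The two-node scalar quadratic problem with curvatures $\mu$ and $\mu+2\beta$ lies in $\mathcal P$. Its multiplier is
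\[
1-\tfrac12(\mu+\beta)\big(\pi(\mu)+\pi(\mu+2\beta)\big),
\]
so convergence forces $\pi(\mu)<4/\beta$. The multiplier on the flat problem is $1-\mu\pi(\mu)$.
\end{proof}

\begin{corollary}[Complexity of the running safeguard]\label{c:run}
Under the conditions of Theorem~\ref{t:run}, let $r=c_0/\beta$ and $K_g\ge\Gamma$. For $\delta\le\beta\Delta$, some iterate satisfies $\mathcal R^t\le\delta$ within
\[
O(\beta\Delta/\delta)\ \text{iterations}\qquad\text{and}\qquad O(nL\Delta/\delta)\ \text{local gradients}.
\]
Under the PL inequality and with $\zeta_t=0$, the method reaches $F(\bar x^t)-\underline F\le\delta$ within
\[
O\big((1+\beta/\mu)\log(2+\Gamma\Delta/\delta)\big)\ \text{iterations}.
\]
On $\mathcal P$, the factor $\beta/\mu$ is optimal among memoryless, scale-invariant rules.
\end{corollary}
\begin{proof}
Here $r/100\le\lambda\le r/2$. Apply Theorem~\ref{t:run} and Proposition~\ref{p:opt}.
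\end{proof}

\section{Conclusions}\label{s:con}
Under mean heterogeneity, the way a local loop ends determines how much communication it saves. A fixed number of gradient steps saves at most a factor of order $\log(L/\beta)$ in the worst case. The safeguard of AdaDQN saves $\sqrt{L/\beta}$ at its largest budget-independent radius. The running safeguard saves $L/\beta$, and its gradient complexity depends neither on the budget nor on an absolute stopping tolerance.

The results have the following limits. Choosing the radius requires an upper bound on $\beta$, and Theorem~\ref{t:run} covers gradient steps only. Proposition~\ref{p:anch} does not exclude a gain from tuning an anchored radius jointly with a finite budget. Our lower bounds concern stopping rules and do not apply to methods with momentum. Finally, selected-node methods need no weak convexity, so they can be faster when $F$ itself is far from convex.

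\appendix
\section{Analytical tools}
The following are weakly convex versions of standard estimates for gradient descent. For the weighted sum in \eqref{A2}, compare \cite{tb}.

\begin{lemma}\label{l:app}
Let $\phi$ be $\rho$-weakly convex with an $L$-Lipschitz gradient, and let $\alpha=1/L$. Then $\mathcal T:=I-\alpha\nabla\phi$ is $(1+\alpha\rho)$-Lipschitz. Let $z_{k+1}=\mathcal Tz_k$, and define $w_k,d_k,m_k$ as in Section~\ref{s:anch}. For all $u\in\R^p$, $j\ge0$ and $k\ge1$,
\begin{gather}
\|w_{j+k}\|\le e^{\alpha\rho k}\|w_j\|,\qquad \|z_k-u\|\le e^{\alpha\rho k}\big(\|z_0-u\|+\alpha k\|\nabla\phi(u)\|\big),\label{A1}\\
2\alpha k\big(\phi(z_k)-\phi(u)\big)+\alpha^2\sum_{j<k}j\|w_j\|^2\le\|z_0-u\|^2+\alpha\rho k\max_{j\le k}\|z_j-u\|^2,\label{A2}\\
\alpha k\,m_k\le2\sqrt{1+4\alpha\rho k}\;d_k .\label{A3}
\end{gather}
\end{lemma}
\begin{proof}
The map $\mathcal T$ is the gradient of the convex function $h:=\frac12\|\cdot\|^2-\alpha\phi$, and $\frac{1+\alpha\rho}2\|\cdot\|^2-h$ is convex. Hence $\mathcal T$ is $(1+\alpha\rho)$-Lipschitz. Then \eqref{A1} follows from $\alpha w_{j+1}=\mathcal Tz_j-\mathcal Tz_{j+1}$ and $\|\mathcal Tu-u\|=\alpha\|\nabla\phi(u)\|$.

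Smoothness and weak convexity give
\[
\phi(z_{j+1})\le\phi(z_j)-\tfrac\alpha2\|w_j\|^2,\qquad \phi(z_j)\le\phi(u)+\langle w_j,z_j-u\rangle+\tfrac\rho2\|z_j-u\|^2 .
\]
Combining them yields
\[
2\alpha\big(\phi(z_{j+1})-\phi(u)\big)\le\|z_j-u\|^2-\|z_{j+1}-u\|^2+\alpha\rho\|z_j-u\|^2 .
\]
Summing over $j<k$ and using $\phi(z_{j+1})\ge\phi(z_k)+\frac\alpha2\sum_{j<l<k}\|w_l\|^2$ proves \eqref{A2}.

For $k\ge2$, take $u=z_k$ in \eqref{A2}. Since $\sum_{j<k}j\ge k^2/4$ and $\|z_j-z_k\|\le2d_k$, we obtain \eqref{A3}. For $k=1$, it follows from $\alpha m_1\le\alpha\|w_0\|=d_1$.
\end{proof}

\end{document}
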